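# A SELF-ADAPTIVE METHOD OF OPTIMAL COMPLEXITY FOR SMOOTH DEMICONTRACTIVE FIXED POINT PROBLEMS AND MINTY EQUATIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a single-valued demicontractive self-mapping of a real Hilbert space whose derivative is $\nu$-Hölder continuous, $0<\nu\le1$. We prove that the dimension-free worst-case number of evaluations needed to reach $\|x-Sx\|\le\varepsilon$ is of exact order $\varepsilon^{-(2+\nu)/(1+\nu)}$. For a Lipschitz derivative this is $\varepsilon^{-3/2}$, in place of the classical $\varepsilon^{-2}$. The upper bound holds for every equally smooth equation that satisfies Minty's condition on the whole space. It is attained, in exact arithmetic, by a method that uses no derivatives and no problem constants, and that converges strongly under demiclosedness. The lower bound holds for randomized algorithms. For deterministic algorithms we prove two further limits. Bounds on all higher derivatives do not improve the exponent $3/2$. Making the residuals of a monotone variational inequality and of one fixed point constraint simultaneously small requires order $\varepsilon^{-2}$ evaluations, even for affine data.

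**Keywords.** Demicontractive mapping; Krylov method; Minty condition; Oracle complexity; Variational inequality problem.

**2020 Mathematics Subject Classification.** 47J25, 65K15, 90C60.

## 1. Introduction

Throughout, $H$ is a real Hilbert space. Given $B:H\to H$ and $\varepsilon>0$, we seek a point $y$ with
$$\|By\|\le\varepsilon, \tag{1.1}$$
using as few evaluations of $B$ as possible. We write $F(S)$ for the fixed point set of a mapping $S$. Recall that:

(1) $B$ satisfies *Minty's condition* if the closed convex set
$$Z=\{p\in H:\langle Bx,x-p\rangle\ge0\ \text{ for all }x\in H\}$$
is nonempty;

(2) $A:H\to H$ is *pseudomonotone* if $\langle Ay,x-y\rangle\ge0$ implies $\langle Ax,x-y\rangle\ge0$;

(3) $S:H\to H$ is *$k$-demicontractive*, $0\le k<1$, if $F(S)\ne\emptyset$ and
$$\langle x-Sx,x-p\rangle\ge\frac{1-k}{2}\|x-Sx\|^2,\qquad x\in H,\ p\in F(S). \tag{1.2}$$
For $k=0$, $S$ is called *quasi-nonexpansive*.

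Both $I-S$ in (3) and every pseudomonotone operator with a zero satisfy (1).

Mewomo, Ogunsola and Alakoya [1] considered common solutions of a pseudomonotone variational inequality $VI(C,A)$ and finitely many multivalued demicontractive fixed point problems. The core of their method is a Tseng step [2] followed by a Mann step:
$$y_n=P_C(w_n-\gamma_nAw_n),\quad z_n=y_n-\gamma_n(Ay_n-Aw_n),\quad u_n=\beta_{n,0}z_n+\sum_i\beta_{n,i}v_{n,i},$$
where $v_{n,i}\in S_iz_n$. They added inertial and viscosity terms to gain speed, and proved strong convergence without knowledge of a Lipschitz constant. They gave no rate. This raises the question of how much acceleration these classes of mappings allow.

The usual estimates for Mann's iteration [3] and for extragradient methods [4] solve (1.1) in $O(\varepsilon^{-2})$ evaluations. For nonexpansive mappings and Lipschitz monotone operators, anchoring gives the optimal order $\varepsilon^{-1}$ [5, 6]. See [7] for comonotone operators and [8] for oracles of higher order. These accelerated methods use inequalities between arbitrary pairs of points, which (1) and (3) do not supply.

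Under Minty's condition on a bounded convex set and with a Lipschitz derivative, Lin and Jordan [9] obtained $O(\varepsilon^{-1})$ iterations. Each iteration needs the full Jacobian and the solution of a possibly nonmonotone subproblem. With Jacobians known to accuracy $\delta$, Agafonov et al. [10] obtained the rate $O(\delta N^{-1/2}+N^{-1})$, which is again $O(\varepsilon^{-2})$ for fixed $\delta$. We know of no earlier dimension-free improvement on $\varepsilon^{-2}$ for this class that uses operator values alone. Lin and Jordan [9, Section 2.1] also expected Minty problems to be harder than monotone ones, and noted the lack of evidence even for first-order methods.

Our results are as follows.

(i) If $B$ satisfies (1) and $B'$ is $\nu$-Hölder continuous, then $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ evaluations suffice. The method needs no problem constants. Under demiclosedness it converges strongly to the solution nearest to the starting point (Theorem 4.1).

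(ii) No randomized algorithm achieves a better dimension-free order, even for $B=I-S$ with $S$ quasi-nonexpansive. For small $\varepsilon$, the dependence on the smoothness constants and the initial distance is sharp as well (Theorem 6.1).

(iii) For deterministic algorithms, the exponent stays at $3/2$ when derivatives of all orders are bounded (Theorem 6.2).

(iv) If each residual in the common solution problem of [1] must be at most $\varepsilon$, no deterministic method improves on $\varepsilon^{-2}$. This holds even for an affine monotone operator and one orthogonal projection (Theorem 6.3).

The main tool is an alternative for nonsymmetric linear operators (Lemma 4.1). A Krylov space of dimension $O(1+\|J\|/\lambda)$ contains either an approximate solution of $(J+\lambda)d=-e$ or a direction along which monotonicity fails by a definite amount. We use both outcomes to construct separating half-spaces.

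Several ingredients are borrowed. We follow Browder's regularization path [11] by finite-difference Newton–Krylov steps [12]. Turning a regularized Newton step into a half-space is due to Solodov and Svaiter [13], and the outer update is Haugazeau's (see [14]). Exploiting a detected failure of convexity is an idea of Carmon et al. [15] for minimization. The proof of Lemma 4.1 combines potential theory, familiar in the study of Krylov methods [16], with the curvature of a holomorphic family of kernels, as in Cowen and Douglas [17]. The lower bounds use resisting oracles [18], linear chains placed between nonlinear links [19], and random rotations [20].

Section 2 contains auxiliary lemmas. The method is stated in Section 3, analyzed in Section 4 and applied in Section 5. Section 6 gives the worst-case examples, and Section 7 concludes.

## 2. Preliminaries

We write $P_C$ for the metric projection onto a closed convex set $C$, and $\rightharpoonup$ for weak convergence. If $B$ is continuous, then $Bp=0$ for all $p\in Z$: take $x=p-tBp$ and let $t\downarrow0$.

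The next three lemmas are standard in substance (see [14, 18, 20]). We prove them in the form needed.

**Lemma 2.1.** *Let $Z$ be nonempty, closed and convex, $\hat x=P_Zx_0$ and $R=\|\hat x-x_0\|$. Put $W_k=\{p:\langle x_0-x_k,p-x_k\rangle\le0\}$. Suppose that, for each $k$, either $x_{k+1}=x_k$ or $x_{k+1}=P_{W_k\cap H_k}x_0$ for a closed half-space $H_k\supset Z$. Then*
$$\|x_k-x_0\|\le R,\qquad \sum_k\|x_{k+1}-x_k\|^2\le R^2.$$
*If some weak cluster point of $\{x_k\}$ lies in $Z$, then $x_k\to\hat x$.*

*Proof.* By induction and the characterization of the projection, $Z\subset W_k$. Since $x_{k+1},\hat x\in W_k$,
$$\|x_k-x_0\|^2+\|x_{k+1}-x_k\|^2\le\|x_{k+1}-x_0\|^2,\qquad \|x_k-x_0\|^2+\|\hat x-x_k\|^2\le R^2.$$
These give both estimates. A weak cluster point in $Z$ forces $\|x_k-x_0\|\uparrow R$, and hence $x_k\to\hat x$. □

A *deterministic algorithm with $N$ evaluations* on $\mathbb R^n$ chooses queries $x_1,\dots,x_N$ and an output $x_{N+1}$, each as a Borel function of the earlier answers. A *randomized algorithm* may also use an independent random seed.

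**Lemma 2.2.** *Let $\{0\}=V_0\subset\dots\subset V_N$ be subspaces of a Euclidean space $E$. Let $G_1,\dots,G_s:E\to E$ map $V_j$ into $V_{j+1}$ for all $j<N$, and let $n\ge\dim E+N+1$. For every deterministic algorithm with $N$ evaluations on $\mathbb R^n$, there is a linear isometry $U:E\to\mathbb R^n$ with the following property. If each query returns the values of all the maps $UG_iU^T$, then $U^Tx_{N+1}\in V_N$.*

*Proof.* Put $V_{N+1}=E$. After $x_k$ is chosen, define $U$ on $V_k\cap V_{k-1}^\perp$ as an isometry whose range is orthogonal to $UV_{k-1}$ and to $x_1,\dots,x_k$. Whatever the later choices, $U^Tx_k$ lies in $V_{k-1}$ and is already determined. So are the answers at $x_k$ for $k\le N$, because $G_iU^Tx_k\in V_k$. □

**Lemma 2.3.** *Let $B_0$ be a continuous self-mapping of a Euclidean space $E$, and let $U$ be a uniformly distributed orthogonal map of $E$. Run a deterministic algorithm with $N$ evaluations on $UB_0U^T$, and put $\tilde x_k=U^Tx_k$. Then $U$ can be coupled with independent standard Gaussian vectors $g_1,\dots,g_{N+1}\in E$ so that, almost surely,*
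$$\tilde x_k\in\operatorname{span}\{g_1,\dots,g_k,B_0\tilde x_1,\dots,B_0\tilde x_{k-1}\},\qquad k\le N+1.$$

*Proof.* We sample $U$ gradually. Before step $k$ it has been fixed on $W=\operatorname{span}\{\tilde x_j,B_0\tilde x_j:j<k\}$, and this determines $x_k$. Conditionally on the past, $U$ is a uniform isometry from $W^\perp$ onto $(UW)^\perp$.

If $x_k\notin UW$, the preimage of its normalized component in $(UW)^\perp$ is therefore uniform on the unit sphere of $W^\perp$. Take this preimage to be the normalized projection of $g_k$ onto $W^\perp$. In either case $\tilde x_k\in W+\mathbb Rg_k$. Next sample the image of $B_0\tilde x_k$ from its conditional law. After the last step, complete $U$ in the same way. The assertion follows by induction. □

## 3. The Algorithm

We use the following assumptions.

**(A1)** $B:H\to H$ satisfies Minty's condition, that is, $Z\ne\emptyset$.

**(A2)** $B$ is Fréchet differentiable and $\|B'(x)-B'(y)\|\le M\|x-y\|^\nu$ for all $x,y$, where $M>0$ and $0<\nu\le1$.

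**(A3)** $\{\theta_n\}\subset(0,1]$ satisfies $\Theta:=\big(\sum_{n\ge1}\theta_n^{2\nu}\big)^{1/2}<\infty$.

**(A4)** If $y_n\rightharpoonup y$ and $By_n\to0$, then $y\in Z$.

Assumption (A4) is needed only for strong convergence. The choice $\theta_n=2^{-n}$ satisfies (A3) for every $\nu$, and $\theta_n=1/n$ suffices when $\nu>1/2$.

Given $\lambda>0$ and a linear map $J$ from a subspace of $H$ into $H$, define the quadratic forms
$$Q_\sigma(v)=\langle Jv,v\rangle+\frac{\sqrt{\lambda\sigma}}{24}\Big(\|v\|^2+\frac{\|Jv\|^2}{\sigma^2}\Big),\qquad \sigma\in\{\lambda,2\lambda,4\lambda,\dots\}. \tag{3.1}$$

**Procedure 1** (input $y,e\in H$ and $\lambda,r>0$).

If $e=0$, return the *correction* $d=0$. Otherwise put $q_1=e/\|e\|$ and do the following for $n=1,2,\dots$

(a) Set $Jq_n=\big(B(y+\theta_nrq_n)-By\big)/(\theta_nr)$, and extend $J$ linearly to $K_n=\operatorname{span}\{q_1,\dots,q_n\}$.

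(b) If $Q_\sigma(v)<0$ for some $\sigma$ in (3.1) and some unit vector $v\in K_n$, return the *direction* $v$ and the number $\mu=-\langle Jv,v\rangle$.

(c) Otherwise, if some $d\in K_n$ satisfies $\|e+(J+\lambda)d\|\le\|e\|/16$, return the *correction* $d$.

(d) Otherwise, let $q_{n+1}$ be the normalized component of $Jq_n$ orthogonal to $K_n$.

**Procedure 2** (input $x\in H$ and $r,\varepsilon>0$).

*Step 0.* Put $y=x$ and $\lambda=4\|Bx\|/r$.

*Step 1.* If $\|By\|\le\varepsilon$, return $y$ with the label *record*.

*Step 2.* Halve $\lambda$. Then call Procedure 1 with $e=By+\lambda(y-x)$.

*Step 3.* If a direction is returned, replace $y$ by $y+10^4(r\mu/\lambda)v$ and go to Step 4. If a correction is returned, replace $y$ by $y+d$, and go back to Step 1 provided that
$$\|y-x\|<r\quad\text{and}\quad\|By+\lambda(y-x)\|\le\lambda r/4. \tag{3.2}$$

*Step 4.* If $\langle By,x-y\rangle>\frac r2\|By\|$, return $y$ with the label *cut*. Otherwise return *failure*.

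**Algorithm 1.**

*Initialization.* Choose $x_0\in H$, $r_0>0$ and $\varepsilon_0>0$.

*Iterative steps.* Call Procedure 2 with $(x_k,r_k,\varepsilon_k)$, and set
$$(x_{k+1},r_{k+1},\varepsilon_{k+1})=\begin{cases}(x_k,\ r_k/2,\ \varepsilon_k/2)&\text{after a record},\\ (x_k,\ r_k/2,\ \varepsilon_k)&\text{after a failure},\\ (P_{W_k\cap H_k}x_0,\ 2r_k,\ \varepsilon_k)&\text{after a cut}.\end{cases}$$
Here $W_k$ is as in Lemma 2.1, and $H_k=\{p:\langle By,p-y\rangle\le0\}$ for the returned point $y$. The recorded points are the approximate solutions.

**Remark 3.1.** The form $Q_\sigma$ is nonnegative once $\sqrt{\lambda\sigma}\ge24\|J\|$. Thus test (b) consists of finitely many symmetric $n\times n$ eigenvalue problems. Test (c) is a least squares problem, and the projection onto two half-spaces is explicit [14]. We assume exact arithmetic and count only evaluations of $B$.

## 4. Convergence Analysis

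We begin with the linear alternative. No symmetry or normality is assumed.

**Lemma 4.1.** *Let $q_1,\dots,q_n$ be orthonormal and $K_j=\operatorname{span}\{q_1,\dots,q_j\}$. Let $J:K_n\to H$ be linear, with $\|J\|\le\Lambda$ and $Jq_j\in K_{j+1}\setminus K_j$ for $j<n$. If all the forms (3.1) are nonnegative on $K_n$, then*
$$\|(J+\lambda)d\|\ge\frac\lambda2\|d\|,\qquad d\in K_n, \tag{4.1}$$
*and*
$$\min_{d\in K_n}\|q_1+(J+\lambda)d\|\le2^{\,16-\frac{n\lambda}{4(\Lambda+\lambda)}}. \tag{4.2}$$
*If also $Jq_n\in K_n$, this minimum is zero.*

*Proof.* For complex $z$ with $\xi:=\operatorname{Re}z>0$, put
$$\varphi(z)=\operatorname{Re}\Big(z-\tfrac12\sqrt{\lambda z}\Big),\qquad X=2(\Lambda+\lambda),\qquad \mathcal O=\{z:0<\xi<X,\ \varphi(z)>0\}.$$
The function $\varphi$ is harmonic, $\varphi\le\xi$, and $\varphi(\lambda)=\lambda/2$. Since $\operatorname{Re}\sqrt z=\sqrt{(|z|+\xi)/2}$, every $z\in\mathcal O$ satisfies
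$$\xi>\lambda/4,\qquad\lambda|z|<8\xi^2. \tag{4.3}$$
Hence $\mathcal O$ is a bounded open set containing $\lambda$.

*A lower bound on $\mathcal O$.* Complexify $H$, $K_n$ and $J$. With $\operatorname{Re}\langle Js,s\rangle$ as its first term, $Q_\sigma$ remains nonnegative, because $Q_\sigma(s)=Q_\sigma(\operatorname{Re}s)+Q_\sigma(\operatorname{Im}s)$. We claim that
$$\|(J+z)s\|\ge\frac\xi2\|s\|,\qquad z\in\mathcal O,\ s\in K_n. \tag{4.4}$$
By (4.3), we can choose $\sigma$ in (3.1) with $2|z|\le\sigma<4|z|$, and then $\sqrt{\lambda\sigma}<6\xi$. A unit vector violating (4.4) would satisfy $\operatorname{Re}\langle Js,s\rangle<-\xi/2$ and $\|Js\|\le\sigma$. This gives
$$Q_\sigma(s)<-\frac\xi2+\frac{6\xi}{24}\cdot2=0,$$
a contradiction. So (4.4) holds, and (4.1) is the case $z=\lambda$.

If $Jq_n\in K_n$, then $J+\lambda$ is a bijection of $K_n$ and the minimum is zero. Otherwise, let $q_{n+1}$ be the normalized component of $Jq_n$ orthogonal to $K_n$.

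*The residual as a function of the shift.* Let $T(z)$ be the $(n+1)\times n$ matrix of $J+z$ in the bases $\{q_j\}$. It is a Hessenberg matrix whose subdiagonal entries are nonzero constants. Hence it has rank $n$, and the equations
$$T(z)^Tu(z)=0,\qquad u_1(z)=1$$
determine a vector $u(z)\in\mathbb C^{n+1}$ with polynomial entries. The range of $T(z)$ is the hyperplane $\{a:u(z)^Ta=0\}$. Therefore
$$\min_s\|q_1+(J+z)s\|=\frac1{\|u(z)\|}. \tag{4.5}$$
For real $z$, the minimum is attained at a real vector.

Differentiating $T^Tu=0$ gives $T^Tu'=-(u_1,\dots,u_n)^T$. Let $u^\perp$ be the component of $u'$ orthogonal to $u$. The kernel of $T^T$ is $\mathbb Cu$, and its nonzero singular values are those of $T$. So (4.4) yields $\|u^\perp\|\le2\|u\|/\xi$ on $\mathcal O$. Since $u$ is holomorphic,
$$\Delta\log\|u\|=2\,\frac{\|u\|^2\|u'\|^2-|\langle u',u\rangle|^2}{\|u\|^4}=\frac{2\|u^\perp\|^2}{\|u\|^2}\le\frac8{\xi^2}.$$
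As $\Delta\log\xi=-\xi^{-2}$, the function
$$G(z)=\log\|u(z)\|+8\log(4\xi/\lambda)$$
is superharmonic on $\mathcal O$. It is continuous and nonnegative on $\overline{\mathcal O}$, by $u_1=1$ and (4.3).

*The minimum principle.* The vector $s=-\sum_{j=0}^{n-1}z^{-j-1}(-J)^jq_1$ lies in $K_n$, and
$$q_1+(J+z)s=(-J/z)^nq_1.$$
On the line $\xi=X$, this has norm at most $2^{-n}$. So $G\ge n\log2$ there, by (4.5). On the rest of $\partial\mathcal O$ we have $\varphi=0$. Thus the superharmonic function $G-\frac{n\log2}{X}\varphi$ is nonnegative on $\partial\mathcal O$, and hence in $\mathcal O$. At $z=\lambda$ this reads
$$\log\|u(\lambda)\|+16\log2\ge\frac{n\lambda\log2}{4(\Lambda+\lambda)}.$$
Together with (4.5), this proves (4.2). □

**Lemma 4.2.** *Assume (A2) and (A3). Let $\|B'(x)\|\le L$ and $\Lambda=L+(1+\Theta)Mr^\nu$. Then Procedure 2 is well defined and uses at most $1300(1+\Lambda r/\varepsilon)$ evaluations.*

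*Proof.* Condition (3.2) holds whenever Step 1 is entered. At each call of Procedure 1 it therefore holds with $2\lambda$ in place of $\lambda$, so
$$\|y-x\|<r,\qquad\varepsilon<\|By\|\le\tfrac52\lambda r,\qquad\|e\|\le\tfrac32\lambda r. \tag{4.6}$$
By (A2), $\|Jq_j-B'(y)q_j\|\le M(\theta_jr)^\nu$. The Cauchy–Schwarz inequality gives $\|Jd-B'(y)d\|\le\Theta Mr^\nu\|d\|$ on $K_n$. Consequently $\|J\|\le\Lambda$, and
$$\|B(y+d)-By-Jd\|\le M\big(\|d\|^\nu+\Theta r^\nu\big)\|d\|,\qquad d\in K_n. \tag{4.7}$$
By Lemma 4.1, step (d) is reached only if $Jq_n\notin K_n$ and $n<80(1+\Lambda/\lambda)$. So Procedure 1 is well defined. One call, with the evaluation at the updated point, costs at most $82+80\Lambda/\lambda$ evaluations.

The successive values of $\lambda$ are halved and exceed $2\varepsilon/(5r)$. Hence $\sum1/\lambda\le5r/\varepsilon$. At the $j$th call,
$$2^{j-2}\lambda r=\|Bx\|\le\|By\|+\Lambda r\le\tfrac52\lambda r+\Lambda r,$$
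so $j\le2^j\le10(1+\Lambda r/\varepsilon)$. Adding the costs and the evaluation of $Bx$ proves the bound. □

**Lemma 4.3.** *Assume (A2) and (A3). If $(1+\Theta)Mr^{1+\nu}\le10^{-6}\varepsilon$, then Procedure 2 does not return failure.*

*Proof.* Consider a call of Procedure 1 at $y$, and let $y^+$ be the point produced in Step 3. By (4.6),
$$(1+\Theta)Mr^\nu\le\tfrac52\cdot10^{-6}\lambda. \tag{4.8}$$

Suppose that a correction $d$ is returned. By (4.1) and (4.6), $\|d\|\le\frac2\lambda\cdot\frac{17}{16}\|e\|<4r$. Put $s=y^+-x$. Then (4.7) and (4.8) give
$$\|By^++\lambda s\|\le\frac{\|e\|}{16}+16(1+\Theta)Mr^{1+\nu}\le\frac{\lambda r}4.$$
So Step 4 is reached only if $\|s\|\ge r$. In that case
$$\langle By^+,-s\rangle\ge\tfrac34\lambda\|s\|^2,\qquad 0<\|By^+\|\le\tfrac54\lambda\|s\|.$$
The ratio is at least $3r/5$, and a cut is returned.

Suppose instead that a direction $v$ is returned. Put $a=\|Jv\|\ge\mu$. From $Q_\sigma(v)<0$ and $(1+a^2/\sigma^2)^2\ge\max\{1,a/\sigma\}$ we get
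$$\mu>0,\qquad\mu^2>\frac{\lambda\max\{\lambda,a\}}{576}.$$
Hence the step length $t=10^4r\mu/\lambda$ satisfies
$$t\ge r,\qquad\mu t>17r\max\{\lambda,a\}. \tag{4.9}$$
By (4.6) and (4.9), $\|By\|\le\mu t/6$. Since $t^\nu\le r^\nu t/r$, inequalities (4.7) and (4.8) give
$$\|By^+-By-tJv\|\le(1+\Theta)Mr^\nu\,\frac{t^2}r\le\frac{\mu t}{40}.$$
Thus $\|By^+-tJv\|\le\mu t/5$. It follows that
$$\langle By^+,y-y^+\rangle\ge\tfrac45\mu t^2,\qquad0<\|By^+\|\le\tfrac65at.$$
Using $\|y-x\|<r$ and (4.9), we conclude that
$$\frac{\langle By^+,x-y^+\rangle}{\|By^+\|}\ge\frac{2\mu t}{3a}-r>10r.$$
Again a cut is returned. □

**Theorem 4.1.** *Assume (A1)–(A3). Let $R=\operatorname{dist}(x_0,Z)$ and $D=\max\{R,r_0\}$, and let $L>0$ bound $\|B'(x)\|$ for $\|x-x_0\|\le R$. For $0<\varepsilon\le\varepsilon_0$ put*
$$\rho=\Big(\frac\varepsilon M\Big)^{1/(1+\nu)},\qquad m_\varepsilon=1+\frac{D^2}{\rho^2}+\log_2\frac{\varepsilon_0D}{\varepsilon r_0}.$$
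*Then Algorithm 1 records a point $y$ with $\|By\|\le\varepsilon$ after*
$$O\Big(m_\varepsilon+\frac{LD}\varepsilon\sqrt{m_\varepsilon}\Big) \tag{4.10}$$
*evaluations. For all sufficiently small $\varepsilon$, this is*
$$O\Big(LM^{\frac1{1+\nu}}D^2\,\varepsilon^{-\frac{2+\nu}{1+\nu}}\Big). \tag{4.11}$$
*The implied constants depend only on $\Theta$. If (A4) also holds, then both $\{x_k\}$ and the sequence of recorded points converge strongly to $P_Zx_0$.*

*Proof.* By (A1), each $H_k$ contains $Z$, so Lemma 2.1 applies. In particular, $\|B'(x_k)\|\le L$. After a cut,
$$\|x_{k+1}-x_k\|\ge\operatorname{dist}(x_k,H_k)>r_k/2.$$
Hence the sum of $r_k^2$ over all cuts is at most $4R^2$, and $r_k\le4D$ for every $k$. The difference $r_{k+1}^2-r_k^2$ equals $3r_k^2$ after a cut and $-\frac34r_k^2$ otherwise. Telescoping gives
$$\sum_kr_k^2\le\tfrac43r_0^2+20R^2\le22D^2. \tag{4.12}$$

Consider an initial segment of iterations in which no point with $\|By\|\le\varepsilon$ is recorded, except possibly in the last iteration. Throughout the segment, $\varepsilon_k>\varepsilon/2$. We count its three kinds of iterations.

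- There are at most $2+\log_2(\varepsilon_0/\varepsilon)$ records.
- By Lemma 4.3, a failure requires $r_k\ge10^{-6}\rho/(2+2\Theta)$. By (4.12), there are $O(D^2/\rho^2)$ failures.
- Since $r_k\le4D$, the number of cuts exceeds the number of other iterations by at most $\log_2(4D/r_0)$.

So the segment has length $O(m_\varepsilon)$. By Lemma 4.2, its $k$th iteration costs
$$O\Big(1+\frac{Lr_k}\varepsilon+\Big(\frac{r_k}\rho\Big)^{1+\nu}\Big)=O\Big(1+\frac{Lr_k}\varepsilon+\frac{r_k^2}{\rho^2}\Big)$$
evaluations. By (4.12) and the Cauchy–Schwarz inequality, the sum of the $r_k$ over the segment is $O(D\sqrt{m_\varepsilon})$. This proves (4.10). As $\varepsilon\to0$, we have $m_\varepsilon\sim D^2/\rho^2$ and $\varepsilon/\rho\to0$, which gives (4.11).

There are infinitely many records. Otherwise $\varepsilon_k$ would eventually be constant. Since $r_k\to0$ by (4.12), Lemma 4.3 would then make every late iteration a cut. But cuts double $r_k$, a contradiction.

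Let $y_j$ be the point recorded at iteration $k_j$. Then $By_j\to0$ and $\|y_j-x_{k_j}\|<r_{k_j}\to0$. Under (A4), the bounded sequence $\{x_{k_j}\}$ therefore has a weak cluster point in $Z$. Lemma 2.1 gives $x_k\to P_Zx_0$, and hence $y_j\to P_Zx_0$. □

## 5. Applications

### 5.1. Demicontractive mappings

**Theorem 5.1.** *Let $S:H\to H$ be demicontractive with a $\nu$-Hölder derivative, and assume (A3). Applied to $B=I-S$, Algorithm 1 finds $y$ with $\|y-Sy\|\le\varepsilon$ in $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ evaluations. If $I-S$ is demiclosed at zero, the recorded points converge strongly to $P_{F(S)}x_0$.*

*Proof.* By (1.2), $F(S)\subset Z$. The reverse inclusion holds because $B$ vanishes on $Z$. So (A4) is exactly demiclosedness at zero, and Theorem 4.1 applies. □

### 5.2. Pseudomonotone equations with fixed point constraints

This is the problem of [1] with $C=H$ and smooth single-valued data.

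**Theorem 5.2.** *Let $A:H\to H$ be pseudomonotone and let $S_1,\dots,S_m:H\to H$ be $k$-demicontractive, all with $\nu$-Hölder derivatives. Assume (A3) and $\Omega=A^{-1}(0)\cap\bigcap_iF(S_i)\ne\emptyset$. Applied to*
$$B=A+\sum_{i=1}^m(I-S_i),$$
*Algorithm 1 makes the combined residual $\|By\|$ at most $\varepsilon$ in $O(\varepsilon^{-(2+\nu)/(1+\nu)})$ evaluations. If $A$ and every $I-S_i$ are demiclosed at zero, the recorded points converge strongly to $P_\Omega x_0$.*

*Proof.* For $p\in\Omega$, pseudomonotonicity and (1.2) give
$$\langle Bx,x-p\rangle\ge\frac{1-k}2\sum_i\|x-S_ix\|^2.$$
Thus $\Omega\subset Z$. The same inequality shows that every zero of $B$ lies in $\Omega$, so $Z=\Omega$. If $y_n\rightharpoonup y$ and $By_n\to0$, it gives $y_n-S_iy_n\to0$ for each $i$, and then $Ay_n\to0$. Hence demiclosedness implies (A4), and Theorem 4.1 applies. □

Theorem 6.3 below shows that the separate residuals cannot be reduced at this rate.

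## 6. Worst-Case Examples

In this section $c$ and $C$ denote positive absolute constants, which may change from line to line.

**Example 6.1.** Let $\tau:\mathbb R\to[-1,1]$ be smooth and nondecreasing, with $\tau(0)=0$ and with bounded derivatives of every order. Choose positive parameters satisfying
$$400\varepsilon\le r\le\min\{\ell,\tfrac12\},\qquad\kappa\le\tfrac14,\qquad\kappa r\,\tau\Big(\frac r{2\ell}\Big)>40\varepsilon. \tag{6.1}$$
Put $m=\lfloor1/(3r^2)\rfloor$, $w=\lfloor r/(400\varepsilon)\rfloor$ and $N=mw$. Then
$$N\ge\frac c{r\varepsilon}. \tag{6.2}$$

Let $\Pi$ be the cyclic forward shift of $\mathbb R^{3w}$. Let $f$ be the normalized indicator vector of the first $w$ positions, and let $h=\Pi^{2w}f$ be that of the last $w$ positions.

For an integer $d\ge m$, let $E=(\mathbb R^{3w}\oplus\mathbb R)^d$. We write $x=(a_i,b_i)_{i\le d}$ and call $(a_i,b_i)$ the $i$th *cell*. Put $t_0=r$, and for $1\le i\le m$ define
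$$t_i=\langle h,a_i\rangle,\qquad\zeta_i=\langle f,a_i\rangle-r+\mathbf ib_i,\qquad\tau_i=\tau(t_{i-1}/\ell),\qquad F_i=\frac{\kappa\,\tau_i(\tau_i+\mathbf i)\,\zeta_i}{\sqrt{1+|\zeta_i|^2/\ell^2}},$$
where $\mathbf i$ is the imaginary unit. Set $F_i=0$ for $i>m$, and define
$$(B_1x)_i=\big(\tfrac14(a_i-\Pi a_i),\,0\big),\qquad(B_2x)_i=\big((\operatorname{Re}F_i)f,\ \operatorname{Im}F_i\big).$$
Thus $B_2$ starts to act on a cell only after a signal has crossed the preceding one.

Let $V_0=\{0\}$. For $1\le i\le m$ and $1\le l\le w$, let $V_{(i-1)w+l}$ be the coordinate subspace formed by all cells before the $i$th, the coordinate $b_i$, and the first $w+l$ positions of $a_i$.

**Lemma 6.1.** *The mappings of Example 6.1 have the following properties.*

(i) *They have a common zero of norm at most $1$. For every common zero $p$,*
$$\langle B_jx,x-p\rangle\ge2\|B_jx\|^2,\qquad x\in E,\ j=1,2.$$

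(ii) *$\|B_1\|\le\frac12$, $\|B_2x\|\le\kappa\ell/r$, and $\|B_2^{(j)}(x)\|\le C_j\kappa\ell^{1-j}$ for $j\ge1$, where $C_j$ depends only on $j$ and $\tau$.*

(iii) *If $\|B_1x+B_2x\|\le4\varepsilon$, then $t_m(x)\ge r/2$. On the other hand, $t_m=0$ on $V_N$.*

(iv) *Let $j<N$ and $v\in V_j$. Then $B_1v\in V_{j+1}$. Also $B_2(v+y)\in V_{j+1}$ whenever $\tau(t_i(y)/\ell)=0$ for all $1\le i\le m$.*

*Proof.* (i) Take $a_i=rw^{-1/2}(1,\dots,1)$ for $i\le m$, and let all other coordinates vanish. This is a common zero, of squared norm $3mr^2\le1$.

At any common zero $p$, each $a_i$ is a constant vector, so $t_i=\langle f,a_i\rangle$. Since $\tau(r/\ell)>0$, induction gives $\zeta_i(p)=0$ and $t_i(p)=r$ for $i\le m$. Therefore
$$\langle B_2x,x-p\rangle=\sum_{i\le m}\operatorname{Re}(F_i\bar\zeta_i)\ge\frac1{2\kappa}\sum_{i\le m}|F_i|^2\ge2\|B_2x\|^2.$$
The inequality for $B_1$ follows from $\langle a-\Pi a,a\rangle=\frac12\|a-\Pi a\|^2$.

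(ii) The first bound is clear. The second follows from $|F_i|\le\sqrt2\kappa\ell$ and $m\le1/(3r^2)$. For the third, write $F_i=\kappa\ell\,\Psi(t_{i-1}/\ell,\zeta_i/\ell)$, where $\Psi$ depends only on $\tau$ and has bounded derivatives of every order. The affine map $x\mapsto(t_{i-1},\zeta_i)_{i\le m}$ has linear part of norm at most $1$. Since $\Psi$ acts on each index separately, the derivative bounds do not depend on $m$.

(iii) The unit constant vector is orthogonal to the range of $I-\Pi$, and its inner product with $f$ is $1/\sqrt3$. Hence the hypothesis gives $|\operatorname{Re}F_i|\le4\sqrt3\,\varepsilon$ and $|\operatorname{Im}F_i|\le4\varepsilon$. Consequently $|F_i|\le8\varepsilon$ and $\|a_i-\Pi a_i\|\le44\varepsilon$. Since $h=\Pi^{2w}f$,
$$|t_i-\langle f,a_i\rangle|\le88w\varepsilon\le r/4.$$
Suppose that $t_{i-1}\ge r/2$. If $|\zeta_i|\ge r/4$, then (6.1) gives $|F_i|\ge\kappa\,\tau(r/(2\ell))\,r/5>8\varepsilon$, which is impossible. Thus $|\zeta_i|<r/4$, and so $t_i\ge r/2$. Induction from $t_0=r$ proves the first claim. The second holds because $h$ vanishes on the first $2w$ positions.

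(iv) The shift advances a support by one position, which proves the claim for $B_1$. If $j=(i-1)w+l$, then $t_{i'}(v)=0$ for $i'\ge i$. Hence $F_{i'}(v+y)=0$ for $i'>i$, and $B_2(v+y)\in V_j$. If $j=0$, only $F_1$ can be nonzero, so $B_2(y)\in V_1$. □

**Theorem 6.1.** *There are absolute constants $c,C>0$ with the following property. Let $L,M,R,\varepsilon>0$, $0<\nu\le1$ and $\rho=(\varepsilon/M)^{1/(1+\nu)}$. Suppose that $C\varepsilon/L\le\rho\le R/C$, as holds for all small $\varepsilon$. Then there is a dimension $n$ such that, for every randomized algorithm on $\mathbb R^n$ with at most*
$$c\,LM^{\frac1{1+\nu}}R^2\,\varepsilon^{-\frac{2+\nu}{1+\nu}}$$
*evaluations, there is a mapping $B:\mathbb R^n\to\mathbb R^n$ for which:*

(a) *(A2) holds and $\|B'\|\le L$ everywhere;*

(b) *$I-B/L$ is quasi-nonexpansive and has a fixed point of norm at most $R$;*

(c) *the output $x$ satisfies $\|Bx\|>\varepsilon$ with probability at least $1/2$.*

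*Proof.* Replacing $B$ by $B(R\,\cdot)/(LR)$, we may assume that $L=R=1$.

*The mapping.* In Example 6.1, fix $\tau$ with $\tau=0$ on $(-\infty,\frac14]$ and $\tau=1$ on $[\frac12,\infty)$. Take
$$\ell=r=C_*\rho,\qquad\kappa=50\varepsilon/r,$$
where the absolute constant $C_*\ge1$ is chosen below. The constant in the statement is chosen afterwards, large enough for (6.1) and the smallness conditions that follow.

Fix a smooth nondecreasing $\psi$ with $\psi=0$ on $(-\infty,2]$ and $\psi=1$ on $[3,\infty)$. Put
$$\chi(x)=1-\psi(\|x\|-1),\qquad B_3x=2\varepsilon\,\psi(\|x\|)\,x,\qquad B_0=B_1+\chi B_2+B_3.$$
By Lemma 6.1(ii), the first and second derivatives of $\chi B_2+B_3$ are bounded by $C'\varepsilon/r$ and $C'\varepsilon/r^2$, with $C'$ absolute. Thus $\|B_0'\|\le1$, and
$$\|B_0'(x)-B_0'(y)\|\le\frac{2C'\varepsilon}r\min\Big\{1,\frac{\|x-y\|}r\Big\}\le\frac{2C'\varepsilon}{r^{1+\nu}}\|x-y\|^\nu.$$
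So (A2) holds with $C_*=\max\{1,2C'\}$.

The mapping $B_3$ is the gradient of a convex function, and it is $\frac12$-Lipschitz because $\varepsilon$ is small. By the Baillon–Haddad theorem [21], it satisfies the inequality of Lemma 6.1(i) at each of its zeros. Hence, for every common zero $p$ of $B_1,B_2,B_3$,
$$\langle B_0x,x-p\rangle\ge2\big(\|B_1x\|^2+\|\chi(x)B_2x\|^2+\|B_3x\|^2\big)\ge\tfrac12\|B_0x\|^2. \tag{6.3}$$
One such $p$ has norm at most $1$. If $B_0x=0$, then (6.3) gives $B_3x=0$. So $\chi(x)=1$, and $x$ is a common zero too. Therefore $I-B_0$ is quasi-nonexpansive.

Next we show that
$$\|B_0x\|\le\varepsilon\quad\Longrightarrow\quad\|x\|<3\ \text{ and }\ t_m(x)\ge r/2. \tag{6.4}$$
Using a common zero $p$ with $\|p\|\le1$, we have
$$\|B_0x\|(\|x\|+1)\ge\langle B_0x,x-p\rangle\ge\langle B_3x,x-p\rangle\ge\|B_3x\|(\|x\|-1).$$
Since $B_3x=0$ for $\|x\|\le2$, this gives $\|B_3x\|\le3\varepsilon$. Hence $\|x\|<3$ and $\|B_1x+B_2x\|\le4\varepsilon$. Lemma 6.1(iii) now yields (6.4).

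*The random rotation.* By (6.2), we may assume that the algorithm makes $N$ evaluations. Fix its seed and apply Lemma 2.3.

Regard each $g_k$ as a $(3w+1)\times d$ matrix whose columns are its cells. Let $\Gamma\subset\mathbb R^d$ be the span of the rows of all these matrices, and let $Y\subset E$ consist of the matrices with rows in $\Gamma$. Then $Y$ contains every $g_k$, and $B_1Y\subset Y$.

Let $\eta$ be the norm of the projection onto the first $m$ coordinates, restricted to $\Gamma$. Bounding $\eta$ by the Hilbert–Schmidt norm and using rotation invariance gives
$$\mathbb E\,\eta^2\le\frac{m(3w+1)(N+1)}d.$$
Choose $d$ so large that $\eta\le r/32$ with probability at least $1/2$, and consider this event.

Let $P$ be the projection onto the first $m$ cells. Take $x=v+y$ with $v\in V_j$ and $y\in Y$. Then $\|Py\|\le\eta\|y\|$ and $\|x\|\ge\|y-Py\|\ge\|y\|/2$. So, if $\|x\|\le4$,
$$|t_i(y)|\le8\eta\le r/4,\qquad1\le i\le m. \tag{6.5}$$
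If $\|x\|\ge4$, then $\chi(x)=0$. As $B_3x$ is a multiple of $x$, Lemma 6.1(iv) gives
$$B_0(V_j+Y)\subset V_{j+1}+Y,\qquad j<N.$$
By Lemma 2.3 and induction, $\tilde x_{N+1}\in V_N+Y$. Since $t_m=0$ on $V_N$, (6.4) and (6.5) imply $\|B_0\tilde x_{N+1}\|>\varepsilon$.

Averaging over the seed, we find a fixed orthogonal $U$ for which $B=UB_0U^T$ satisfies (c). Properties (a) and (b) are invariant under this rotation. □

By (b), the mapping $S=I-B$ is demicontractive. Thus Theorem 6.1 matches Theorem 5.1, and it matches (4.11) when $r_0\le R$.

**Theorem 6.2.** *There are absolute constants $c,M_2,M_3,\ldots>0$ with the following property. Let $\varepsilon$ be sufficiently small, and let $n$ be sufficiently large in terms of $\varepsilon$. For every deterministic algorithm on $\mathbb R^n$ with at most $c\varepsilon^{-3/2}$ evaluations, there is a real-analytic quasi-nonexpansive mapping $S$, with a fixed point in the closed unit ball, such that*
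$$\|I-S'\|\le1,\qquad\|S^{(j)}\|\le M_j\quad(j\ge2)$$
*everywhere, and the output satisfies $\|x-Sx\|>\varepsilon$.*

*Proof.* In Example 6.1, take $d=m$, $\tau=\tanh$ and $\ell=1$. Fix an absolute $\kappa\in(0,\frac14]$ with $C_1\kappa\le\frac12$, and put $r=\sqrt{150\varepsilon/\kappa}$. Since $\tanh(r/2)\ge r/3$ for $r\le1$, condition (6.1) holds for small $\varepsilon$. By (6.2), $N\ge c\varepsilon^{-3/2}$.

Let $B_0=B_1+B_2$. By Lemma 6.1(iv) with $y=0$, it maps $V_j$ into $V_{j+1}$. By Lemma 6.1(iii), $\|B_0x\|>\varepsilon$ on $V_N$. Take $U$ from Lemma 2.2 and put $S=I-UB_0U^T$. Lemma 6.1(ii) gives the derivative bounds.

By Lemma 6.1(i), every zero $p$ of $B_0$ is a common zero of $B_1$ and $B_2$, and $\langle B_0x,x-p\rangle\ge\|B_0x\|^2$. Hence $S$ is quasi-nonexpansive, with a fixed point in the closed unit ball. □

The last theorem concerns the common solution problem of [1] with feasible set $\mathbb R^n$, so that the residual of the variational inequality is $\|Ax\|$.

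**Theorem 6.3.** *Let $N\ge1$ and $n\ge5N+1$. For every deterministic algorithm on $\mathbb R^n$ with $N$ evaluations of the pair $(A,S)$, there are an affine monotone $1$-Lipschitz operator $A$ and an orthogonal projection $S$ such that $A^{-1}(0)\cap F(S)$ meets the closed unit ball and the output satisfies*
$$\max\{\|Ax\|,\|x-Sx\|\}\ge\frac1{30\sqrt N}.$$

*Proof.* Let $\Sigma$ be the forward shift of $\mathbb R^{2N}$, with $\Sigma e_{2N}=0$. Put
$$q=1-\frac1{4N},\qquad J=I-q\Sigma,\qquad p=\frac1{\sqrt{2N}}(1,q,\dots,q^{2N-1}).$$
Then $\|p\|\le1$, $Jp$ is a multiple of $e_1$, and $\langle Ju,u\rangle\ge(1-q)\|u\|^2$. On $E=\mathbb R^{2N}\oplus\mathbb R^{2N}$ define
$$A_0(a,b)=\tfrac14\big(J(a-p),\ b+\sqrt{1-q}\,(a-p)\big),\qquad S_0(a,b)=(a,0).$$
The point $(p,0)$ is a common solution. The operator $A_0$ is $1$-Lipschitz, and it is monotone because
$$(1-q)\|u\|^2+\sqrt{1-q}\,\langle u,b\rangle+\|b\|^2\ge0.$$

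Let $V_0=\{0\}$ and $V_j=\operatorname{span}\{e_1,\dots,e_j\}\oplus\mathbb R^{2N}$ for $1\le j\le N$. Both $A_0$ and $I-S_0$ map $V_j$ into $V_{j+1}$. Since $q^{2N}\ge\frac12$, every $x=(a,b)\in V_N$ has $\|a-p\|^2\ge\frac18$. Hence
$$4\|A_0x\|+\|x-S_0x\|\ge\sqrt{1-q}\,\|a-p\|\ge\frac1{\sqrt{32N}}.$$
Apply Lemma 2.2, and take $A=UA_0U^T$ and $S=I-U(I-S_0)U^T$. □

**Remark 6.1.** The order $\varepsilon^{-2}$ in Theorem 6.3 is attained when the constants are known. While some residual exceeds $\varepsilon$, take the corresponding Tseng or Mann step with a suitable fixed step size. By inequalities (4.6) and (4.10) of [1], each such step reduces the squared distance to a common solution by at least a constant multiple of $\varepsilon^2$.

## 7. Conclusion

For single-valued demicontractive mappings and Minty equations on a whole Hilbert space, a $\nu$-Hölder derivative gives dimension-free evaluation complexity of exact order $\varepsilon^{-(2+\nu)/(1+\nu)}$. One self-adaptive method attains this order for every $\nu\in(0,1]$, and it converges strongly under demiclosedness. For deterministic algorithms, further smoothness does not improve on $\varepsilon^{-3/2}$. For the separate residuals of the common solution problem, no deterministic use of inertia, viscosity or adaptive steps improves on $\varepsilon^{-2}$ in the worst case. We have not determined whether randomization changes Theorems 6.2 and 6.3.
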